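\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\suspect}{\mathrm{suspect}}
\newcommand{\Test}{\texttt{Test}}
\newcommand{\tin}{\tau_{\mathrm{in}}}
\newcommand{\tout}{\tau_{\mathrm{out}}}

\title{A Simple Proof of the Robustness of BCountSketch\\ to Adaptive Inputs}
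\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Lyu, Nelson, Sarl\'os, Shechner and Stemmer showed that a variant of
\texttt{CountSketch} of size $\widetilde O(k\sqrt m)$, read through noisy
threshold tests, recovers the $\ell_2$-$k$-heavy hitters of $m$ adaptively
chosen vectors. Their theorem also replaces $m$ by a finer count of reports, or
of changes to the output. Its proof relies on a fine-grained sparse vector
technique and on the composition and generalization theorems of differential
privacy. We give a short self-contained proof that uses none of these. We bound
the log-likelihood of each answer by a tangent line, choose the point of
tangency by multiplicative weights, and apply Cauchy--Schwarz. The proof needs
only pairwise independent hashing, and it removes two logarithmic factors from
the sketch size.
\end{abstract}

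\section{Introduction}

A randomized sketch is usually drawn once and then applied to many inputs. When
later inputs are chosen in response to earlier outputs, they become correlated
with the randomness of the sketch, and the classical guarantees no longer apply.
Algorithms that remain correct in this situation are called \emph{robust}. They
have been studied in adaptive data analysis~\cite{DFHPRR,BNSSSU} and in
sketching and streaming~\cite{BJWY,HKMMS}; see~\cite{WZ} for a survey.

A basic example is the recovery of $\ell_2$-$k$-heavy hitters from
\texttt{CountSketch}~\cite{CCF}. The general method of Hassidim et
al.~\cite{HKMMS} supports $m$ adaptive inputs with
$\widetilde O(k^{3/2}\sqrt m)$ measurements. Cohen et al.~\cite{CLNSSS} reduced
this to $\widetilde O(k\sqrt m)$. Their sketch, \texttt{BCountSketch}, has
independent buckets. Their estimators compare noisy counts of buckets with a
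threshold, and retire a bucket once it has contributed to $L$ positive answers.
The quadratic relation between the size of \texttt{CountSketch} and the number
of queries was later shown to be tight~\cite{CNSS}.

The estimators are simple, but their analysis has several layers. The tests are
differentially private with respect to the buckets, by a theorem of Kaplan,
Mansour and Stemmer~\cite{KMS} that builds on advanced composition~\cite{DRV}.
Privacy then implies generalization~\cite{DFHPRR,BNSSSU}. Finally, a
fourth-moment argument bounds the size of the output. Cohen and Lyu~\cite{CL}
simplified the privacy analysis by their target-charging technique, and Jung et
al.~\cite{JLNRSS} simplified the generalization theorem. The shortest earlier
route that we know of is that of Cohen, Singhal and
Stemmer~\cite[Section~3]{CSS}. It still passes through target charging,
composition and generalization.

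\subsection{Our Contributions}

We reprove the main theorem of~\cite{CLNSSS}, the robustness guarantee for the
threshold and stable estimators (Theorem~4.1 there). We do not revisit the
attacks or the extensions in that paper.

\begin{enumerate}
\item A single lemma with a one-page proof (Lemma~\ref{lem:tree}) replaces the
privacy analysis, composition and generalization. The only other probabilistic
tools we use are textbook tail inequalities.
\item A few lines based on Bessel's inequality replace the fourth-moment
argument. As a result, pairwise independent hashing suffices in place of
$3$-wise and $5$-wise independent hashing.
\item With the noise used in~\cite{CLNSSS} we obtain the sketch size stated
there, for every failure probability $\beta$. With plain Laplace noise of scale
$\Theta(\sqrt L)$ the same proof gives size $O(k\sqrt L\log(mn/\beta))$ in
dimension $n$, which is smaller by two logarithmic factors.
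\end{enumerate}

The printed statement needs two small corrections, one to a definition and one
to the pseudocode of the stable estimator. Remark~\ref{rem:corrections} shows
that it is false without them.

\subsubsection{Forecasting the answers}

Suppose that noisy tests are applied to i.i.d.\ points $x_1,\dots,x_N$. The
probability of each answer is a log-concave function of a count
$\sum_t\phi(x_t)$. If we replace its logarithm by a tangent line, we get an
upper bound that is a \emph{product} over the points. We take the tangent at a
forecast of the count that depends only on earlier answers. The probability of
a sequence of answers $a$ is then at most $\pi(a)\prod_t w_a(x_t)$, where $\pi$
is a distribution that does not depend on the sample. A suitable forecast keeps
$\E[w_a^2]$ close to $1$ for every $a$. By Cauchy--Schwarz, an event that is
exponentially unlikely for a fresh sample is then still exponentially unlikely
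when it is chosen after seeing $a$.

The ingredients have precedents. The forecast uses multiplicative
weights~\cite{LW} with a second-order correction in the spirit of~\cite{CMS}.
Hardt and Rothblum~\cite{HR} use multiplicative weights inside a private
mechanism to predict query answers. Lugosi and Neu~\cite{LN} prove
generalization bounds with an online learner that, like ours, exists only in the
analysis. Our Cauchy--Schwarz step is the order-$2$ case of a bound of Esposito,
Gastpar and Issa~\cite{EGI} in terms of Sibson's mutual information, and the
resulting estimate resembles the max-information bounds for private
algorithms~\cite{RRST}. To our knowledge, the direct bound on this information
for threshold tests with per-point budgets is new. The sketch, the estimators,
the Markov bound on retired buckets and Lemma~\ref{lem:align}(a) are
from~\cite{CLNSSS}.

\subsubsection{Other routes to robustness}

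Blanc~\cite{Blanc} answers quadratically many adaptive queries without
differential privacy, using a different mechanism based on subsampling.
Gribelyuk et al.~\cite{GLLMWYZ} combine privacy with a reweighting of the sample
to obtain a nearly optimal dependence on accuracy, which is a constant in our
setting. For turnstile streams there are also robust heavy-hitter algorithms
that are not based on one fixed linear sketch~\cite{GLWYZ}.

\section{Preliminaries}

Let $n\ge2$ and $1\le k\le n$. We call the elements of $[n]$ \emph{keys}. For
$\bv\in\R^n$, the vector $\bv_{\tail[k]}$ is $\bv$ with its $k$ entries of
largest magnitude set to zero.

\begin{definition}[heavy hitters]
A key $i$ is a \emph{heavy hitter} of $\bv$ if
$v[i]^2>\frac1k\|\bv_{\tail[k]}\|_2^2$. An output $K\subseteq[n]$ is
\emph{correct} if it contains every heavy hitter and $|K|=O(k)$.
\end{definition}

\subsection{\texttt{BCountSketch} and adaptive inputs}

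Set $b=900k$. Let $\calB$ be the distribution of a vector
$\bmu\in\{-1,0,1\}^n$ with $\mu[i]=h(i)\xi(i)$. Here the bits $h(i)$ are
pairwise independent with mean $1/b$, the signs $\xi(i)$ are pairwise
independent and uniform, and $h$ is independent of $\xi$. We write $\calB_i$ for
$\calB$ conditioned on $\mu[i]\ne0$.

A sketch of size $d$ is given by independent vectors
$\bmu_1,\dots,\bmu_d\sim\calB$. On input $\bv$, \emph{bucket} $t$ stores
$\langle\bmu_t,\bv\rangle$. We put $\ell=d/b$ and $T_i=\{t:\mu_t[i]\ne0\}$, so
that $\E|T_i|=\ell$.

The sketch is drawn once. An analyst then submits a sequence
$Q=(\bv_1,\bv_2,\dots)$ of at most $m$ vectors, one per round. The analyst may
be randomized, and sees the output of each round before choosing the next
vector. A stream of updates is a special case. We set $\bv_0=0$.

\subsection{Standard bounds}

If $W$ is a sum of $N$ independent bits and $0<\gamma\le1$, the bounds of
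Hoeffding and Chernoff state that
\[
\Pr[|W-\E W|>\gamma N]\le2e^{-2\gamma^2N},\qquad
\Pr[|W-\E W|>\gamma\E W]\le2e^{-\gamma^2\E W/3}.
\]
A variable $Z\sim\Lap(1/\eps)$ has density $\frac\eps2e^{-\eps|z|}$, so
$\Pr[|Z|>z]=e^{-\eps z}$ for $z\ge0$. Let $G$ be its distribution function. Then
$(\ln G)'(z)$ equals $\eps$ for $z\le0$ and $\eps/(2e^{\eps z}-1)$ for $z\ge0$.
Hence
\begin{equation}\label{eq:laplace}
\ln G\text{ is concave and }\ 0<(\ln G)'\le\eps .
\end{equation}

\section{Sign Alignment}

For $\sigma\in\{+,-\}$ define
\[
p^\sigma(\bv,i)=\Pr_{\bmu\sim\calB_i}\big[\sigma\mu[i]\langle\bmu,\bv\rangle>0\big],
\qquad p(\bv,i)=\max_\sigma p^\sigma(\bv,i).
\]
Note that $p^++p^-\le1$. We use the constants $\tau_a=59/60$ and
$\tau_b=399/400$ of~\cite{CLNSSS}, and let
$\suspect(\bv)=\{i:p(\bv,i)\ge\tau_a\}$. The next lemma is proved in
Appendix~\ref{app:align}.

\begin{lemma}\label{lem:align}
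For every $\bv\in\R^n$: \textup{(a)} each heavy hitter $i$ has
$p(\bv,i)\ge\tau_b$; and \textup{(b)} $|\suspect(\bv)|\le2b$.
\end{lemma}

An output $K$ is therefore correct whenever
\begin{equation}\label{eq:goal}
\{i:p(\bv,i)\ge\tau_b\}\subseteq K\subseteq\suspect(\bv).
\end{equation}
We measure errors in units of $\gamma=(\tau_b-\tau_a)/25$. The estimators use
the thresholds
\[
\tout=\tau_a+5\gamma\quad<\quad\tau_m=\tfrac12(\tau_a+\tau_b)\quad<\quad
\tin=\tau_b-5\gamma .
\]

\section{Robust Estimators}

The estimators have an integer \emph{access limit} $L\ge1$ and a noise parameter
$\eps>0$. A bucket is \emph{active} as long as it has been charged fewer than
$L$ times. The sketch of the current input $\bv$ is accessed only through the
following procedure, which takes a key $i$, a nonempty set of signs $S$, a
direction $s\in\{\pm1\}$ and a threshold $\tau$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
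$\Test(i,S,s,\tau)$
\begin{enumerate}
\item Let $F^\sigma$ be the number of active buckets $t$ with
$\sigma\mu_t[i]\langle\bmu_t,\bv\rangle>0$.
\item Draw fresh independent noises $Z\sim\Lap(1/\eps)$ and $Y$, and set
\[\hat p=\Big(\max_{\sigma\in S}F^\sigma+Z+sY\Big)\big/\ell.\]
\item If $s(\hat p-\tau)\ge0$, charge every bucket counted in some $F^\sigma$
with $\sigma\in S$, and answer $\top$. Otherwise answer $\bot$.
\end{enumerate}}}
\end{center}

The noise $Y$ may have any fixed distribution with $\Pr[|Y|>z]\le e^{-\eps z}$
for all $z\ge0$. It is there only to cover the \texttt{ThresholdMonitor}
of~\cite{KMS,CLNSSS}, and the reader may take $Y=0$.

\paragraph{The threshold estimator.}
In each round, output the keys $i$ for which $\Test(i,\{+\},+1,\tau_m)$ or
$\Test(i,\{-\},+1,\tau_m)$ answers $\top$.

\paragraph{The stable estimator.}
Maintain a set $K$, initially empty. In each round, first add each $i\notin K$
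for which $\Test(i,\{+\},+1,\tin)$ or, failing that, $\Test(i,\{-\},+1,\tin)$
answers $\top$. Then remove each $i\in K$ for which the \emph{exit test}
$\Test(i,\{+,-\},-1,\tout)$ answers $\top$. Output $K$.

\begin{definition}[$\lambda$-number~\cite{CLNSSS}]\label{def:lambda}
For the threshold estimator, $\lambda_{Q,i}$ is the number of rounds $q$ with
$i\in\suspect(\bv_q)$. For the stable estimator, call $i$ \emph{low} in round
$q\ge0$ if $p(\bv_q,i)\le\tau_a+10\gamma$, and \emph{high} if
$p(\bv_q,i)\ge\tau_b-10\gamma$. Then $\lambda_{Q,i}$ is the number of
alternations between low and high, ignoring rounds in which $i$ is neither. In
both cases,
\[
\lambda_Q=\max\Big\{\max_i\lambda_{Q,i},\ \frac1{50b}\sum_i\lambda_{Q,i}\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $c_1=\gamma/51$ and $\beta\in(0,1)$, and suppose that
\begin{equation}\label{eq:params}
\eps\le\frac{\gamma}{4\sqrt L},\qquad
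d\ge\frac{2b}{\gamma\eps}\,\ln\frac{12mn}{\beta}.
\end{equation}
For either estimator and every analyst, the following holds with probability at
least $1-\beta$: if $\lambda_Q\le c_1L$, then every output
satisfies~\eqref{eq:goal} and is therefore correct.
\end{theorem}

The choice $\eps=\gamma/(4\sqrt L)$ gives $d=O(k\sqrt L\log(mn/\beta))$. For the
threshold estimator, Lemma~\ref{lem:align}(b) gives $\lambda_Q\le m$, so
$L=\lceil m/c_1\rceil$ covers all sequences of $m$ inputs. The original choice
of noise gives the original theorem.

\begin{corollary}[{\cite[Theorem~4.1]{CLNSSS}}]\label{cor:original}
With the noise of~\cite{CLNSSS} and a suitable absolute constant $C_3$, the
conclusion of Theorem~\ref{thm:main} holds whenever
\[
d\ge C_3\,b\sqrt L\,\log\big(L\log(mnbL)\big)\log(mnL)\log(mn/\beta).
\]
\end{corollary}

\begin{proof}
Let $\kappa=(\sqrt L/C_1)\log(mnbL/C_2)$ and $\Delta=\kappa\log\kappa$, where we
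fix any positive constants $C_1\le\gamma$ and $C_2\le1$. The noise
in~\cite{CLNSSS} is $\Lap(10\Delta)$ plus a $\Lap(\kappa)$ variable, which is
clipped from above at $\Delta$ if $s=1$ and from below at $-\Delta$ if $s=-1$.
By symmetry this is $Z+sY$ with $1/\eps=10\Delta$ and
$Y=\min\{\Delta,\Lap(\kappa)\}$. Since $\Delta\ge\kappa\ge\sqrt L/\gamma$, the
conditions on $Y$ and $\eps$ hold. Since $b\le900n$, we have
$1/\eps=O\big(\sqrt L\log(mnL)\log(L\log(mnbL))\big)$, so the condition on $d$
holds as well.
\end{proof}

\begin{remark}[two corrections]\label{rem:corrections}
We depart from the February 2022 text of~\cite{CLNSSS} in two places.

First, $\lambda_Q$ is printed there as the minimum of its two terms, although
the proof (Section~5.3 there) uses a bound on both. The maximum is needed. If
the unit vector $\be_1$ is submitted $L+1$ times to the threshold estimator, the
minimum is $(L+1)/(50b)$, which is below $c_1L$ for large $b$. Yet $L$ reports
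retire all the buckets of key $1$, and the key is then missed with high
probability.

Second, the exit test in Algorithm~4 there looks only at the sign with which the
key entered. On the inputs $\be_1,-\be_1$ it therefore drops the heavy hitter in
round two, with high probability. Our exit test takes the maximum over both
signs, as Section~3.2 there prescribes, and charges the buckets of both signs.
Remark~\ref{rem:printed} treats the printed version.
\end{remark}

\section{Proofs for the Robust Estimators}

\subsection{A lemma on noisy threshold tests}

A \emph{test tree} over a finite set $\calX$ is a finite binary tree. Each inner
node has a predicate $\phi:\calX\to\{0,1\}$, a direction $s\in\{\pm1\}$, a
threshold $\theta\in\R$, and two outgoing edges labeled $\top$ and $\bot$. A
sample $X=(x_1,\dots,x_N)\in\calX^N$ defines a random walk from the root to a
leaf. At each node the walk draws a fresh $Z\sim\Lap(1/\eps)$, and takes the
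edge $\top$ exactly when
\[
s\Big(\sum_t\phi(x_t)+Z-\theta\Big)\ge0 .
\]
The tree has \emph{budget} $L$ if, for every root-to-leaf path and every
$x\in\calX$, at most $L$ of the nodes that the path leaves by $\top$ have
$\phi(x)=1$. There is no restriction on the depth.

\begin{lemma}\label{lem:tree}
Consider a test tree with budget $L$, a distribution $\calD$ on $\calX$, and
$\eps\le1/16$. For each leaf $a$, let $E_a\subseteq\calX^N$ satisfy
$\calD^N(E_a)\le\rho$. If $X\sim\calD^N$ and $A$ is the leaf reached by the
walk, then
\[
\Pr[X\in E_A]\le e^{8\eps^2LN}\sqrt\rho .
\]
\end{lemma}

\begin{proof}
If the count $\sum_t\phi(x_t)$ at a node is $F$, the walk takes the two edges
with probabilities $g_\top(F)=G(s(F-\theta))$ and $g_\bot(F)=G(-s(F-\theta))$.

\medskip\noindent\emph{Weights.}
We assign to each node a function $u:\calX\to(0,\infty)$, starting with
$u\equiv1$ at the root. Expectations of functions on $\calX$ are taken under
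$\calD$. At an inner node with weight $u$, put
\[
\bar\phi=\frac{\E[u\phi]}{\E[u]},\qquad y=(1-2s\eps)\,\bar\phi .
\]
Our forecast of the count is $Ny$. The factor $1-2s\eps$ moves it slightly
towards the $\bot$ side, which is what will make the answers $\bot$ free. For
$\alpha\in\{\top,\bot\}$, let $\eta=(\ln g_\alpha)'(Ny)$, and give the child
along $\alpha$ the weight
\begin{equation}\label{eq:update}
u'=u\cdot\exp\big(2\eta(\phi-y)-16\eps^2\phi\,\one\{\alpha=\top\}\big).
\end{equation}
None of these quantities depends on the sample.

We claim that $\E[u']\le\E[u]$. Let $z=2\eta-16\eps^2\one\{\alpha=\top\}$.
By~\eqref{eq:laplace} we have $|\eta|\le\eps$, so $|z|\le3\eps\le1$. Then
\[
e^z-1\le z+z^2\le2\eta-4s\eps\eta=2\eta(1-2s\eps).
\]
For $\alpha=\bot$ the second inequality holds because $s\eta<0$, so that
$z^2=4\eta^2\le-4s\eps\eta$. For $\alpha=\top$ it holds because
$z+z^2\le2\eta-16\eps^2+9\eps^2$ and $4s\eps\eta\le4\eps^2$. As $\phi$ takes
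values in $\{0,1\}$, we get
\[
\frac{\E[u']}{\E[u]}=e^{-2\eta y}\big(1+\bar\phi\,(e^z-1)\big)
\le e^{-2\eta y}(1+2\eta y)\le1 .
\]
Thus the weight $u_a$ of every leaf $a$ has $\E[u_a]\le1$.

\medskip\noindent\emph{Tangent lines.}
Index the steps of the path to $a$ by $j$, and let $g_j,\eta_j,\phi_j,y_j$ be
the quantities above. Put $\pi(a)=\prod_jg_j(Ny_j)$. Then $\sum_a\pi(a)=1$,
because $g_\top(Ny)+g_\bot(Ny)=1$ at every node. Concavity of $\ln g_j$ gives
$g_j(F)\le g_j(Ny_j)e^{\eta_j(F-Ny_j)}$ for all $F$. Therefore
\begin{align*}
\Pr[A=a\mid X]=\prod_jg_j\Big(\sum_t\phi_j(x_t)\Big)
&\le\pi(a)\prod_{t=1}^N\exp\Big(\sum_j\eta_j\big(\phi_j(x_t)-y_j\big)\Big)\\
&\le\pi(a)\prod_{t=1}^N\Big(e^{8\eps^2L}\sqrt{u_a(x_t)}\Big),
\end{align*}
where the last step uses~\eqref{eq:update} and the budget. Multiply by
$\one\{X\in E_a\}$ and take the expectation over $X$. By Cauchy--Schwarz and the
independence of the $x_t$,
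\[
\Pr[A=a,\ X\in E_a]\le\pi(a)\,e^{8\eps^2LN}\sqrt{\rho\cdot\E[u_a]^N}
\le\pi(a)\,e^{8\eps^2LN}\sqrt\rho .
\]
Summing over $a$ proves the lemma.
\end{proof}

\subsection{Overview of the proof of Theorem~\ref{thm:main}}

The charges to bucket $t$ depend only on $\bmu_t$ and on the past inputs, tests
and answers. So we may call an arbitrary vector $\bmu\in\{-1,0,1\}^n$
\emph{active} if a bucket with this vector would be active. For a test of key
$i$ on input $\bv$, define
\[
\phi^\sigma(\bmu)=\one\big\{\bmu\text{ is active and }
\sigma\mu[i]\langle\bmu,\bv\rangle>0\big\},
\qquad\text{so that}\qquad F^\sigma=\sum_{t}\phi^\sigma(\bmu_t).
\]
We first show that the outputs are correct under the assumption that every test
satisfies
\begin{equation}\label{eq:assumption}
\Big|\hat p-\max_{\sigma\in S}\E_{\calB_i}[\phi^\sigma]\Big|\le4\gamma .
\end{equation}
This step is deterministic. We then apply Lemma~\ref{lem:tree} to the buckets of
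one key at a time, and show that the assumption holds with probability at least
$1-\beta$. Theorem~\ref{thm:main} is the conjunction of these two steps,
Lemmas~\ref{lem:correct} and~\ref{lem:assumption}.

\subsection{Correctness under the assumption}

\begin{lemma}\label{lem:correct}
Fix a run in which $\lambda_Q\le c_1L$ and every test
satisfies~\eqref{eq:assumption}. Then every output satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
We show by induction that every test satisfies
\begin{equation}\label{eq:accurate}
\Big|\hat p-\max_{\sigma\in S}p^\sigma(\bv,i)\Big|\le5\gamma .
\end{equation}
Suppose that all earlier tests do. Then each key $j$ has so far received at most
$\lambda_{Q,j}$ answers $\top$, for the following reasons.
\begin{itemize}
\item In the threshold estimator, an answer $\top$ for the sign $\sigma$ implies
$p^\sigma\ge\tau_m-5\gamma\ge\tau_a>1/2$. This can happen only in a round where
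$j$ is suspect, and only for one sign.
\item In the stable estimator, the answers $\top$ alternate between entries and
exits. At an entry $p\ge\tin-5\gamma$, so $j$ is high. At an exit
$p\le\tout+5\gamma$, so $j$ is low. In round $0$ it is low.
\end{itemize}
A vector $\bmu$ has therefore been charged at most
$\sum_j\lambda_{Q,j}\one\{\mu[j]\ne0\}$ times. For a fresh $\bmu\sim\calB_i$,
pairwise independence bounds the mean of this sum by
\[
\lambda_{Q,i}+\frac1b\sum_{j}\lambda_{Q,j}\le51\lambda_Q\le\gamma L .
\]
By Markov's inequality, $\bmu$ is inactive with probability at most $\gamma$.
Hence $|\E_{\calB_i}[\phi^\sigma]-p^\sigma(\bv,i)|\le\gamma$ for both signs, and
\eqref{eq:assumption} gives~\eqref{eq:accurate}.

Now suppose $p(\bv,i)\ge\tau_b$. Any test of $i$ that includes the maximizing
sign has $\hat p\ge\tin$. So the threshold estimator reports $i$, and the stable
estimator adds it if necessary and does not remove it. If instead
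$p(\bv,i)<\tau_a$, every test of $i$ has $\hat p<\tout$, and neither estimator
outputs $i$.
\end{proof}

\subsection{Establishing the assumption}

\begin{lemma}\label{lem:assumption}
Under~\eqref{eq:params}, with probability at least $1-\beta$ every test
satisfies~\eqref{eq:assumption}.
\end{lemma}

\begin{proof}
We analyze a \emph{guided run}, which uses the same randomness as the real run.
It replaces $\max_{\sigma\in S}F^\sigma$ by $F^{\sigma^*}$, where
$\sigma^*\in S$ maximizes $p^\sigma(\bv,i)$, with ties going to $+$. Only the
exit tests of the stable estimator are affected.

Fix a key $i$. Condition on the coins of the analyst, on the sequence of noises
$Y$, on the set $T_i$, and on the vectors $\bmu_t$ with $t\notin T_i$. The
remaining $N=|T_i|$ vectors are i.i.d.\ from $\calB_i$, and the guided run is a
walk on a test tree with these vectors as its sample. Indeed, the answers so far
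determine the current input, the next test (which may concern any key), and its
predicates $\phi^+,\phi^-$ and sign $\sigma^*$. We label the node by
$\phi=\phi^{\sigma^*}$, by the direction $s$ of the test, and by
\[
\theta=\tau\ell-sY-\sum_{t\notin T_i}\phi(\bmu_t).
\]
The tree has budget $L$, since an answer $\top$ charges every $\bmu$ with
$\phi(\bmu)=1$, and all predicates vanish at $\bmu$ after $L$ charges.

The path to a leaf $a$ contains at most $3m$ tests of key $i$ itself. Let $E_a$
be the set of samples for which, in one of these tests and for one of the two
signs,
\[
\Big|\sum_{t\in T_i}\phi^\sigma(\bmu_t)-N\,\E_{\calB_i}[\phi^\sigma]\Big|>\gamma N .
\]
The sum here equals $F^\sigma$, because a test of $i$ counts only buckets in
$T_i$. For fixed $a$ the predicates are fixed, so Hoeffding's bound allows
$\rho=12m\,e^{-2\gamma^2N}$. Since $8\eps^2L\le\gamma^2/2$,
Lemma~\ref{lem:tree} shows that the sample lies in $E_A$ with probability at
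most $\sqrt{12m}\,e^{-\gamma^2N/2}$. This is at most $4m\,e^{-\gamma^2\ell/3}$
when $|N-\ell|\le\gamma\ell$. By Chernoff's bound, the latter condition fails
with probability at most $2e^{-\gamma^2\ell/3}$.

There are at most $3mn$ tests, and each of their two noises exceeds
$\gamma\ell/2$ in magnitude with probability at most $e^{-\eps\gamma\ell/2}$.
Take a union bound over the keys and the noises. Except with probability
\[
6mn\,e^{-\gamma^2\ell/3}+6mn\,e^{-\eps\gamma\ell/2}
\le12mn\,e^{-\eps\gamma\ell/2}\le\beta ,
\]
every test of every key $i$ in the guided run satisfies
\begin{equation}\label{eq:good}
|Z+sY|\le\gamma\ell,\qquad
\big|F^\sigma-\ell\,\E_{\calB_i}[\phi^\sigma]\big|
\le\gamma N+|N-\ell|\le3\gamma\ell\quad\text{for both signs }\sigma .
\end{equation}

On this event the real run gives the same answers as the guided run. To see
this, suppose that they agree up to some exit test. If
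$F^{\sigma^*}\ge F^{-\sigma^*}$, they compute the same $\hat p$. Otherwise
\eqref{eq:good} and $\E_{\calB_i}[\phi^{-\sigma^*}]\le p^{-\sigma^*}\le1/2$ give
$\hat p\le1/2+4\gamma<\tout$ in both runs. Both then answer $\top$ and charge
the same buckets. So \eqref{eq:good} holds throughout the real run, and it
implies~\eqref{eq:assumption}.
\end{proof}

\begin{remark}\label{rem:printed}
The proof also covers the exit test printed in~\cite{CLNSSS}, which has
$S=\{\sigma\}$ for the sign $\sigma$ of entry, provided that no key is suspect
with opposite signs in consecutive rounds. Lemma~\ref{lem:assumption} holds with
the guided run equal to the real one. In Lemma~\ref{lem:correct}, a key that
faces an exit test has either just entered or survived the exit test of the
previous round. So it has $p^\sigma\ge\tau_a$ in this round or the previous one,
and hence $p^{-\sigma}<\tau_a$ now. It follows as before that a key that exits
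is low, and that a key with $p\ge\tau_b$ stays.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:align}}\label{app:align}

\begin{proof}
(a) Let $H$ be the set of the $k$ keys that are zeroed in $\bv_{\tail[k]}$, and
draw $\bmu\sim\calB_i$. The probability that $\mu[j]\ne0$ for some
$j\in H\setminus\{i\}$ is at most $k/b$. By pairwise independence, the sum
$R=\sum_{j\notin H\cup\{i\}}\mu[j]v[j]$ satisfies
\[
\E[R^2]\le\frac1b\|\bv_{\tail[k]}\|_2^2<\frac kb\,v[i]^2 ,
\]
so $\Pr[|R|\ge|v[i]|]\le k/b$. If neither event occurs, then
$\mu[i]\langle\bmu,\bv\rangle=v[i]+\mu[i]R$ has the sign of $v[i]$. Hence
$p(\bv,i)\ge1-2k/b=449/450\ge\tau_b$.

(b) The functions $\bmu\mapsto\sqrt b\,\mu[i]$, for $i\in[n]$, are orthonormal
in $L^2(\calB)$. The function
$\bmu\mapsto\operatorname{sgn}\langle\bmu,\bv\rangle$ has norm at most $1$, and
its inner product with the $i$th of them is
$\big(p^+(\bv,i)-p^-(\bv,i)\big)/\sqrt b$. Bessel's inequality gives
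\[
\sum_{i\in[n]}\big(p^+(\bv,i)-p^-(\bv,i)\big)^2\le b .
\]
Since $p^++p^-\le1$, each suspect key contributes at least
$(2\tau_a-1)^2>1/2$ to this sum. Hence $|\suspect(\bv)|\le2b$.
\end{proof}

\end{document}
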